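# Decision diagrams of near-optimal width for non-separable quadratic and analytic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision diagrams (DDs) have become a general tool for relaxing mixed-integer nonlinear programs, yet little is known about the width that a non-separable function requires. We study this question for $n$ continuous variables on a box, under a fixed variable ordering, for DDs whose arc values add up to an approximation of the function. For every system of quadratic functions and every $\varepsilon>0$, we construct a DD with error $O(n^5\varepsilon)$ in which each layer has no more nodes than the same layer of *any* DD with error $\varepsilon$. The constant is absolute, and a loss of order $n$ is unavoidable. As $\varepsilon\to0$, the optimal size of layer $i$ is $\Theta(\varepsilon^{-\nu_i})$, where $\nu_i$ is the noncommutative rank of the Hessian blocks that cross the layer. The same formula holds for every single analytic function, and it gives the exponent within a factor of two for every analytic system. For one-sided approximation of a single function, the exponent is halved when these blocks have constant rank. Quartic examples show that this gain can almost disappear otherwise. Finally, we give a polynomial constraint on which top-down compilation with node merging needs width $\Omega(\varepsilon^{-(n-3)})$ under every ordering, although width $O(\varepsilon^{-3})$ suffices.

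## 1 Introduction

Global solvers for mixed-integer nonlinear programs (MINLPs) depend on relaxations that are both tight and small. Davarnia, Kiaghadi and Qiu [10] showed that DDs supply relaxations for general bounded MINLPs, including those with non-separable terms, and that spatial branching makes these relaxations converge. The user of their method chooses a width limit and a rule for merging nodes. The effect of these choices on accuracy is not quantified, and an example in [10] shows that merging can even tighten a relaxation.

This leaves two questions. How wide must a DD be to model given non-separable functions to a given accuracy? What should its nodes record in order to attain that width?

In this paper, we answer both questions for quadratic systems in continuous variables, instance by instance, up to a factor in the accuracy that is polynomial in the dimension. For analytic systems, we determine or bracket the growth exponent of the width. Our nodes record information about the variables already read together with a prediction about those still to come. We also show that DDs without such predictions can be far from optimal.

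### 1.1 Related Work

Relaxed DDs originate in [3]; see [5] for an account of the area. Arc values were used to model discrete nonlinear objectives in [4]. DD-based outer approximation was developed for separable integer and continuous constraints in [11, 9], extended to non-separable constraints in [10], and formulated with interval labels in [29]. Choi et al. [8] bound the size of exact and approximate DDs for convex quadratic problems with indicator variables under rank or sparsity assumptions. For polynomial optimization, treewidth gives upper bounds on the size of linear formulations [6] and worst-case lower bounds [15]. These results concern structured classes. We compare one construction with all DDs for the same instance.

For exact linear models, the optimal width of each layer is a matrix rank, and all layers can be optimal together. This holds for noncommutative branching programs [26] and tensor trains [27]. Our main theorem is an approximate counterpart for DDs. The rank of a mixed Hessian has been a lower bound for two-party communication since Abelson [1]. Related max-plus approximation problems are studied in [19, 2].

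We use several established ideas. Combining a forward and a backward state goes back to bimachines [30]. Our fixed-point equation is a matrix Dyson equation [21], whose links to noncommutative rank and operator scaling [18] are developed in [22, 24]. Bounding product sets through oscillatory integrals is standard [7], and invariant theory enters related curvature problems in [20]. Our one-sided lower bounds use Minty's argument for monotone sets, as in [25].

### 1.2 Contributions

**Contributions to the MINLP literature.** We identify the quantity that measures non-separability for DD relaxations as $\varepsilon\to0$. It is the noncommutative rank $\nu_i$ of the Hessian blocks across layer $i$.

- The width exponent equals $\nu_i$ for quadratic systems and for single analytic functions. It lies between $\nu_i$ and $2\nu_i$ for all analytic systems (Theorem 4.1). No constant-rank assumption is needed.
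- For underestimating one smooth function, the exponent is $\nu_i/2$ under a constant-rank assumption. That assumption cannot be dropped (Theorem 5.1).
- For approximating the convex hull of the graph of a rational quadratic system that includes $\|x\|^2$, the exponent is $\nu_i/2$ (Theorem 6.1).

**Contributions to the DD literature.** Our main result, Theorem 3.1, is a compilation algorithm for arbitrary quadratic systems on a continuous box. In every layer, its output is no wider than any DD of error $\varepsilon$, and its error is at most $7000n^5\varepsilon$. The competing DD may use any partitions, states and merging rules, and may differ from layer to layer. Theorem 6.2 shows that, for polynomial constraints, top-down compilation can miss the optimal exponent by a factor linear in $n$.

Section 2 defines the model. Sections 3 and 4 treat quadratic and analytic systems. Section 5 studies underestimation, and Section 6 studies convex hulls and feasible regions. Section 7 concludes.

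**Notation.** We write $[n]=\{1,\dots,n\}$. Vector norms are Euclidean, matrix norms are spectral, and $\preceq$ is the semidefinite order. Typewriter letters denote the elements of a DD. *Cut* $i$ splits $x$ into the prefix $u=x_{\le i}$ and the suffix $v=x_{>i}$. When convenient, we regard these as vectors in $E_i=\operatorname{span}(e_1,\dots,e_i)$ and $F_i=\operatorname{span}(e_{i+1},\dots,e_n)$. A *rectangle* is a product $\mathcal A\times\mathcal B$ of a set of prefixes and a set of suffixes. We put
$$\Delta g(u,u';v,v')=g(u,v)-g(u',v)-g(u,v')+g(u',v').$$
Smooth means $C^\infty$. Smoothness and analyticity are assumed on a neighborhood of the domain. In Sections 4–6, asymptotic notation refers to $\varepsilon\to0$, with constants that may depend on the functions.

## 2 Problem Definition

Let $\mathcal D=[0,1]^n$ with $n\ge 2$. Other boxes are handled by scaling. Let $g:\mathcal D\to\mathbb R^m$ collect the functions to be modeled jointly.

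**Definition 2.1.** A *valued DD* $\mathtt D$ is a finite layered directed multigraph with node layers $\mathtt U_0=\{\mathtt r\},\mathtt U_1,\dots,\mathtt U_n=\{\mathtt t\}$. Each arc from $\mathtt U_{i-1}$ to $\mathtt U_i$ has a closed interval in $[0,1]$ as its label and a vector in $\mathbb R^m$ as its value. A path *reads* the points in the product of its labels, and its value is the sum of its arc values. The set $\operatorname{Sol}(\mathtt D)$ consists of all $(x,y)$ such that an $\mathtt r$-$\mathtt t$ path of value $y$ reads $x$. The *width* is $\max_i|\mathtt U_i|$.

Arc values play the role of the term bounds that [10] accumulates in node states. Section 6.2 converts valued DDs into DDs for feasible regions.

**Definition 2.2.** Let $\mathcal K=\operatorname{conv}\{(x,g(x)):x\in\mathcal D\}$. We say that $\mathtt D$

1. *$\varepsilon$-represents* $g$ if it reads every $x\in\mathcal D$, and $\|y-g(x)\|\le\varepsilon$ on $\operatorname{Sol}(\mathtt D)$;
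2. *$\varepsilon$-underestimates* a scalar $g$ if $y\le g(x)$ on $\operatorname{Sol}(\mathtt D)$, and every $x\in\mathcal D$ is read by a path of value at least $g(x)-\varepsilon$;
3. *$\varepsilon$-convexifies* $g$ if $\operatorname{conv}(\operatorname{Sol}(\mathtt D))$ contains $\mathcal K$ and lies within distance $\varepsilon$ of $\mathcal K$.

**Lemma 2.1.** *If $\mathtt D$ $\varepsilon$-represents $g$, then $\mathcal D$ is covered by $|\mathtt U_i|$ compact rectangles at cut $i$, on each of which $\|\Delta g\|\le4\varepsilon$.*

*Proof.* For each node of $\mathtt U_i$, take the prefixes that can be read on the way to it and the suffixes that can be read from it. Fix one partial path for each such $u$ and $v$, with values $a(u)$ and $b(v)$. Then $\|g(u,v)-a(u)-b(v)\|\le\varepsilon$, and $a,b$ cancel in $\Delta g$. ∎

Let $H^1,\dots,H^m$ be real matrices of the same size. A pair of subspaces $(X,Y)$ is *null* if $\xi^\top H^k\eta=0$ for all $\xi\in X$, $\eta\in Y$ and $k\in[m]$. The *noncommutative rank* of the matrices is
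$$\min_{(X,Y)\text{ null}}(\operatorname{codim}X+\operatorname{codim}Y)=\max_{d\ge1}\ \max_{\Lambda_k\in\mathbb R^{d\times d}}\frac1d\operatorname{rank}\sum_k\Lambda_k\otimes H^k. \tag{1}$$
This equality holds over every infinite field. The common value lies between $r$ and $2r$, where $r$ is the largest rank of a linear combination of the $H^k$; see [17] and [13, Section 1].

For smooth $g$, let $H_i^k(x)=[\partial_a\partial_bg_k(x)]_{a\le i<b}$, and let $\nu_i(x)$ be the noncommutative rank of these $m$ blocks. Define
$$\nu_i=\max_{x\in\mathcal D}\nu_i(x),\qquad r_i=\max_{x\in\mathcal D,\ \lambda\in\mathbb R^m}\operatorname{rank}\sum_k\lambda_kH_i^k(x).$$
Thus $r_i\le\nu_i\le2r_i$, with $\nu_i=r_i$ if $m=1$. Ranks are lower semicontinuous, so both maxima are attained at interior points.

**Example 2.1.** If $g$ lists the products $x_ax_b$ over the edges of a graph, then by König's theorem $\nu_i$ is the size of a maximum matching across cut $i$. For the cross product $g(u,v)=u\times v$, we have $r_3=2$ and $\nu_3=3$. ■

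## 3 DD Construction for Quadratic Systems

In this section, each $g_k$ is quadratic with Hessian $Q_k$, and $\varepsilon>0$ is arbitrary. Put
$$\beta(\xi,\eta)=(\xi^\top Q_k\eta)_{k\in[m]},\qquad \tau=24\sqrt n\,\varepsilon,\qquad S(X)=\tau^{-2}\sum_kQ_kXQ_k.$$
The map $S$ preserves the semidefinite order, and $\operatorname{tr}(XS(Y))=\operatorname{tr}(YS(X))$. Moreover,
$$\Delta g(u,u';v,v')=\beta(u-u',v-v'),\qquad\|\beta(\xi,\eta)\|^2=\tau^2\operatorname{tr}\big(\xi\xi^\top S(\eta\eta^\top)\big). \tag{2}$$

For each cut, we compute two ellipsoids that describe what a node may forget about the prefix and the suffix. Their axes give a lower bound on the layer size. The ellipsoids are also nested from cut to cut, which lets a single DD meet all these bounds.

### 3.1 Nested Ellipsoids

For $M\succ0$ and a coordinate subspace $E$, let $[M]_E^{-1}$ be the inverse of the corresponding principal submatrix, padded with zeros. Since
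$$\xi^\top[M]_E^{-1}\xi=\max_{y\in E}\,(2\xi^\top y-y^\top My),$$
this matrix increases with $E$ and decreases with $M$. For $i=0,\dots,n$, set $\Gamma_i^{(0)}=0$ and
$$\Sigma_i^{(t)}=\big[I+S(\Gamma_i^{(t)})\big]_{E_i}^{-1},\qquad\Gamma_i^{(t+1)}=\big[I+S(\Sigma_i^{(t)})\big]_{F_i}^{-1}. \tag{3}$$
Let $\rho=\|S(I)\|$ and $T=\lceil1+\rho\rceil$. Write $\Sigma_i=\Sigma_i^{(T)}$ and $\Gamma_i=\Gamma_i^{(T)}$.

**Lemma 3.1.** *The following hold.*

*(i) $\Sigma_{i-1}\preceq\Sigma_i$ and $\Gamma_i\preceq\Gamma_{i-1}$.*

*(ii) $\operatorname{tr}(\Sigma_iS(\Gamma_i))\le n$.*

*(iii) The iteration converges to a fixed point $(\Sigma_i^*,\Gamma_i^*)$, positive definite on $E_i$ and $F_i$ respectively. It satisfies $\Sigma_i\succeq\Sigma_i^*$ and $\Gamma_i\succeq\frac12\Gamma_i^*$.*

*Proof.* (i) We have $E_{i-1}\subset E_i$ and $F_i\subset F_{i-1}$. Hence $\Gamma_i^{(t)}\preceq\Gamma_{i-1}^{(t)}$ implies $\Sigma_{i-1}^{(t)}\preceq\Sigma_i^{(t)}$, which implies $\Gamma_i^{(t+1)}\preceq\Gamma_{i-1}^{(t+1)}$. The claim follows by induction on $t$.

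(ii) By (3), $\operatorname{tr}\big(\Sigma_i(I+S(\Gamma_i))\big)=i$.

(iii) Omit the index $i$. By induction, $\Gamma^{(t)}$ increases and $\Sigma^{(t)}$ decreases. For $t\ge1$, their eigenvalues on the respective subspaces lie in $[1/(1+\rho),1]$. This proves all claims but the last.

Suppose $\Gamma^{(t)}\succeq\theta\Gamma^*$ with $\theta\in[0,1]$, and let $\theta'=(1+\theta\rho)/(1+\rho)$. As $S(\Gamma^*)\preceq\rho I$, we have $I+\theta S(\Gamma^*)\succeq\theta'(I+S(\Gamma^*))$. Therefore $\Sigma^{(t)}\preceq\Sigma^*/\theta'$, and then $\Gamma^{(t+1)}\succeq\theta'\Gamma^*$. Each step multiplies $1-\theta$ by $\rho/(1+\rho)$. Starting from $\theta=0$, we reach $\theta\ge1-1/\mathrm e>1/2$ after $T$ steps. ∎

### 3.2 A Lower Bound for All DDs

Let $\mu_{i1}\le\dots\le\mu_{in}$ be the eigenvalues of the block-diagonal matrix $\Sigma_i^*+\Gamma_i^*$. Define
$$N_i=\prod_{j=1}^n\max\big\{1,(\mathrm e\,\mu_{ij})^{-1/2}\big\},\qquad\omega_i=\max\Big\{1,\frac{N_i}{2\sqrt{\mathrm e}}\Big\}.$$

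**Proposition 3.1.** *Every DD that $\varepsilon$-represents $g$ has $|\mathtt U_i|\ge\omega_i$ for all $i$.*

*Proof.* For $\Sigma$ positive definite on $E_i$ and $\Gamma$ positive definite on $F_i$, put
$$\Psi(\Sigma,\Gamma)=\operatorname{tr}(\Sigma+\Gamma)-n-\log\det(\Sigma+\Gamma)+\operatorname{tr}(\Sigma S(\Gamma)).$$
The fixed-point equations say that $(\Sigma^*,\Gamma^*)$ is a stationary point of $\Psi$. Any other pair lies on a curve
$$\Sigma(t)=(\Sigma^*)^{1/2}\exp(tX)(\Sigma^*)^{1/2},\qquad\Gamma(t)=(\Gamma^*)^{1/2}\exp(tY)(\Gamma^*)^{1/2},$$
with $X$ and $Y$ symmetric on $E_i$ and $F_i$. Along this curve, the logarithmic term is affine in $t$. Diagonalizing $X$ and $Y$ shows that the trace terms are nonnegative combinations of exponentials in $t$. So $\Psi$ is convex along the curve, and the stationary point is a global minimum. Since $\mu-1-\log\mu\ge\max\{0,-\log(\mathrm e\mu)\}$, we get
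$$\Psi(\Sigma,\Gamma)\ge\Psi(\Sigma^*,\Gamma^*)\ge2\log N_i\quad\text{for all }\Sigma,\Gamma. \tag{4}$$

Let $\gamma$ be the Gaussian measure centered at the center of $\mathcal D$, with covariance $\sigma^2I$ and $\sigma^2=1/(12\sqrt n)$. Then $\gamma(\mathcal D)\ge1-2n\exp(-\tfrac32\sqrt n)\ge\frac12$. Hence one of the rectangles of Lemma 2.1 has $\gamma(\mathcal A\times\mathcal B)\ge1/(2|\mathtt U_i|)$.

Condition $\gamma$ on this rectangle. The prefix and suffix remain independent, with covariances that we write as $\sigma^2\Sigma$ and $\sigma^2\Gamma$. The relative entropy of the conditional measure with respect to $\gamma$ is $-\log\gamma(\mathcal A\times\mathcal B)$. Gaussians maximize entropy for a given covariance, so
$$2\log(2|\mathtt U_i|)\ge\operatorname{tr}(\Sigma+\Gamma)-n-\log\det(\Sigma+\Gamma).$$
For two independent samples from the conditional measure, (2) gives
$$16\varepsilon^2\ge\mathbb E\|\beta(u-u',v-v')\|^2=4\sigma^4\tau^2\operatorname{tr}(\Sigma S(\Gamma))=16\varepsilon^2\operatorname{tr}(\Sigma S(\Gamma)).$$
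Thus $2\log(2|\mathtt U_i|)\ge\Psi(\Sigma,\Gamma)-1\ge2\log N_i-1$. ∎

### 3.3 The Construction and Its Complexity

Let $M$ be positive definite on a subspace $E$, with a fixed orthonormal eigenbasis and eigenvalues $\tilde\mu_j$. The *$M$-grid* consists of the points of $E$ whose $j$th coordinate in this basis is a multiple of $24\sqrt{n\tilde\mu_j}$. Let $\operatorname{rd}_M$ round each coordinate toward zero onto this grid. Rounding never increases the norm, and its error $\xi$ satisfies
$$\xi\xi^\top\preceq576\,n^2M. \tag{5}$$
Let $L>0$ bound both $(\sum_k\|Q_k\|^2)^{1/2}$ and the Lipschitz constant of $g$ on $\mathcal D$.

> **Algorithm 1: DD with forward and backward states**
>
> **Data:** a quadratic system $g$ and $\varepsilon>0$. **Result:** a valued DD.
>
> 1. Compute $\Sigma_i,\Gamma_i$ by (3) for $i=0,\dots,n$.
> 2. Let $\mathcal P_i$ contain the points $p$ of the $\Sigma_i$-grid with $\|p\|^2\le i$. Let $\mathcal S_i$ contain the points $s$ of the $\Gamma_i$-grid with $\|s\|^2\le n-i$. Set $\mathtt U_i=\mathcal P_i\times\mathcal S_i$.
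> 3. Split $[0,1]$ into $K=\lceil L\sqrt n/\varepsilon\rceil$ equal intervals.
> 4. For all $i\in[n]$, $p\in\mathcal P_{i-1}$, $s\in\mathcal S_i$, and each interval with midpoint $z$, compute $p'=\operatorname{rd}_{\Sigma_i}(p+ze_i)$ and $s'=\operatorname{rd}_{\Gamma_{i-1}}(ze_i+s)$. Add an arc from $(p,s')$ to $(p',s)$, labeled by the interval, with value $g(p+ze_i+s)-g(p+s')$.
> 5. Add $g(0)$ to the value of each arc in the first layer.

**Theorem 3.1.** *For every quadratic $g:[0,1]^n\to\mathbb R^m$ and every $\varepsilon>0$, Algorithm 1 returns a DD that $(7000n^5\varepsilon)$-represents $g$ and has $|\mathtt U_i|\le\omega_i$ for all $i$. Consequently, each of its layers has no more nodes than the same layer of any DD that $\varepsilon$-represents $g$.*

*The number of arithmetic operations, roundings and symmetric eigendecompositions is polynomial in $n$, $m$, $L/\varepsilon$ and the least width of a DD that $\varepsilon$-represents $g$.*

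*Proof.* Rounding does not increase norms, so $p'\in\mathcal P_i$ and $s'\in\mathcal S_{i-1}$ in step 4. Since $\Gamma_0=\Sigma_n=I$, the first and last node layers contain only $(0,0)$. Each choice of $n$ intervals determines exactly one path: its states $p_i$ are computed forward from $p_0=0$, and its states $s_i$ backward from $s_n=0$. Hence all of $\mathcal D$ is read.

*Accuracy.* Consider a path with value $y$ and midpoints $z=(z_1,\dots,z_n)$. Its rounding errors are
$$\xi_i=p_{i-1}+z_ie_i-p_i,\qquad\eta_{i-1}=z_ie_i+s_i-s_{i-1}.$$
Note that $z_{\le i}-p_i=\sum_{j\le i}\xi_j$. We have the telescoping identity
$$g(z)-g(0)=\sum_{i=1}^n\big[g(z_{\le i}+s_i)-g(z_{\le i-1}+s_{i-1})\big].$$
By (2), its $i$th term exceeds the arc value in step 4 by $\beta(z_{\le i-1}-p_{i-1},\eta_{i-1})$. Therefore
$$g(z)-y=\sum_{1\le j\le l\le n-1}\beta(\xi_j,\eta_l). \tag{6}$$
For $j\le l$, (5) and Lemma 3.1(i) give $\xi_j\xi_j^\top\preceq576n^2\Sigma_l$ and $\eta_l\eta_l^\top\preceq576n^2\Gamma_l$. By (2) and Lemma 3.1(ii),
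$$\|\beta(\xi_j,\eta_l)\|\le576\,n^{5/2}\tau=13824\,n^3\varepsilon.$$
There are fewer than $n^2/2$ terms in (6). Replacing $z$ by another point read by the path adds at most $\varepsilon$. The total error is below $7000n^5\varepsilon$.

*Size.* Let $\tilde\mu_j$ be the ordered eigenvalues of $\Sigma_i+\Gamma_i$. Lemma 3.1(iii) gives $\tilde\mu_j\ge\mu_{ij}/2$. The $j$th grid coordinate of a node takes at most $2\lfloor1/(24\sqrt{\tilde\mu_j})\rfloor+1$ values. This number is either $1$ or at most
$$\frac1{8\sqrt{\tilde\mu_j}}\le\frac{\sqrt2}{8\sqrt{\mu_{ij}}}\le\frac{(\mathrm e\,\mu_{ij})^{-1/2}}{2\sqrt{\mathrm e}},$$
where we used $\sqrt2\,\mathrm e<4$. The product over $j$ is thus either $1$ or at most $N_i/(2\sqrt{\mathrm e})$. Proposition 3.1 gives the comparison with other DDs.

*Time.* Step 1 takes $T\le2+L^2/\tau^2$ iterations per cut. Step 2 examines at most $\omega_i$ candidate nodes in layer $i$. Step 4 creates at most $K\omega_{i-1}\omega_i$ arcs in layer $i$. ∎

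The loss in accuracy does not depend on $m$ or on the coefficients. Some dependence on $n$ is necessary.

**Example 3.1.** Let $n$ be even, $g(x)=\sum_{j\le n/2}x_{2j-1}x_{2j}$, and $\varepsilon=1/3$. At most one product $x_ax_b$ crosses a given cut. Replacing it by $(x_a+x_b)/2-1/4$ costs at most $1/4$, and both sides can then be tabulated finely. So any single layer can have one node.

A DD with one node in *every* layer yields a separable approximation of $g$ on $\{0,1\}^n$. Consider the uniform distribution with all pairs equal, and the one with all pairs unequal. A separable function has the same mean under both, whereas $g$ has means $n/4$ and $0$. The error is therefore at least $n/8$. ■

## 4 DD Construction for Analytic Systems

We now fix $g$ and let $\varepsilon\to0$. Section 4.1 provides the lower bounds. Section 4.2 builds a replacement for the nested ellipsoids that remains valid where the Hessian blocks lose rank.

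### 4.1 Lower Bounds

**Lemma 4.1.** *Let $g$ be smooth near $x^\circ$, and let $\nu=\nu_i(x^\circ)$. There are a box $\mathcal N$ around $x^\circ$ and a constant $C$ such that every measurable rectangle in $\mathcal N$ on which $\|\Delta g\|\le\delta$ has volume at most $C\delta^\nu$.*

*Proof.* Assume $\nu>0$, and choose $d$ and $\Lambda_k$ attaining the maximum in (1). For tuples $U=(u_1,\dots,u_d)$ of prefixes and $V=(v_1,\dots,v_d)$ of suffixes, put
$$\Phi(U,V)=\sum_{k,a,b}(\Lambda_k)_{ab}\,g_k(u_a,v_b).$$
At the point formed from $d$ copies of $x^\circ$, the mixed Hessian of $\Phi$ has rank $d\nu$.

Hörmander's theorem [23] bounds the $L^2$ norm of an oscillatory integral operator on $\mathbb R^q$ with frequency $\theta$ and nonsingular mixed Hessian by $C\theta^{-q/2}$. The bound is locally uniform in smooth parameters. Apply it to the variables of a nonsingular $d\nu\times d\nu$ submatrix, and use Cauchy–Schwarz in the others. For a cutoff $\chi$ of small support that equals $1$ near the point, we obtain
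$$\Big|\iint\exp(\sqrt{-1}\,\theta\Phi)\,\chi\,\alpha_1(U)\alpha_2(V)\,dU\,dV\Big|\le C\theta^{-d\nu/2}\|\alpha_1\|_{L^2}\|\alpha_2\|_{L^2}.$$

Choose $\mathcal N$ so that $\chi=1$ on all tuples from $\mathcal N$. Let $\mathcal A\times\mathcal B$ be a rectangle as in the statement, of volume $w>0$. On $\mathcal A^d\times\mathcal B^d$ we have $|\Delta\Phi|\le C_0\delta$. Fix $(U',V')$ in this set and let $\theta=1/(C_0\delta)$.

Take $\alpha_1,\alpha_2$ to be the indicators of $\mathcal A^d,\mathcal B^d$, multiplied by the phases that turn the integrand into $\exp(\sqrt{-1}\,\theta\,\Delta\Phi(U,U';V,V'))$. Its real part is at least $\cos1>1/2$. Hence $w^d/2\le C(C_0\delta)^{d\nu/2}w^{d/2}$, which proves the claim. ∎

Call an interior solution $x^\circ$ of a smooth system $g(x)=b$ *regular at cut $i$* if both Jacobian blocks $J_u,J_v$ at $x^\circ$ have rank $m$. Its *tangential rank* $\bar\nu$ is the noncommutative rank of the forms $H_i^k(x^\circ)$ restricted to $\ker J_u\times\ker J_v$.

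**Lemma 4.2.** *Let $x^\circ$ be such a solution. If compact rectangles on which $\|g-b\|\le\delta$ cover the solutions in a fixed neighborhood of $x^\circ$, then their number is $\Omega(\delta^{-m-\bar\nu})$.*

*Proof.* Enlarge both sides of each rectangle by $\delta$. The rectangles now cover a set of volume $\Omega(\delta^m)$ near $x^\circ$, and $g-b=O(\delta)$ on them. Add $2m+\bar\nu$ dummy variables on each side of the cut, each ranging over a fixed small interval.

Consider the system consisting of all functions $g_k-b_k$ and $(x_a-x_a^\circ)(g_k-b_k)$, where $a$ runs over all variables. It is $O(\delta)$ on the rectangles. Its Hessian blocks at $x^\circ$ are the matrices $H_i^k$, the matrices $e_a(\nabla_vg_k)^\top$ for $a$ left of the cut, and the matrices $(\nabla_ug_k)e_a^\top$ for $a$ right of it.

A null pair with $X,Y\ne0$ thus has $X\subseteq\ker J_u$ and $Y\subseteq\ker J_v$, so its total codimension is at least $2m+\bar\nu$. The dummy variables give the same bound if $X=0$ or $Y=0$. By Lemma 4.1, each rectangle has volume $O(\delta^{2m+\bar\nu})$ near $x^\circ$. ∎

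### 4.2 Upper Bounds

We call a set *definable* if it is definable in the real field with restricted analytic functions, which is an o-minimal structure [12]. We use cell decomposition, definable choice and generic differentiability from [14]. We also use the parametrization theorem [28]: a bounded definable set of dimension $s$ is a finite union of images of $C^1$ maps on $(0,1)^s$ with bounded derivatives.

**Lemma 4.3.** *Let $(\mathcal C_t)_{t\in\mathcal T}$ be a definable family of nonempty compact subsets of $\mathcal D$, with $\dim\mathcal T=s$. For $\delta\le1$, the set $\mathcal T$ can be split into $O(\delta^{-s})$ parts, within each of which the sets $\mathcal C_t$ are at Hausdorff distance at most $\delta$.*

*Proof.* The case $s=0$ is trivial. By induction, we may discard definable subsets of smaller dimension. We may also treat finitely many cells separately.

Let $\phi(t,y)=\operatorname{dist}(y,\mathcal C_t)$. It is $1$-Lipschitz in $y$, and the Hausdorff distance is $\max_{y\in\mathcal D}|\phi(t,y)-\phi(t',y)|$. We may assume that $\mathcal T$ is open in $(0,1)^s$ and that $\phi$ is jointly continuous [14, Chapter 6]. Let $\mathcal O$ be a dense open definable subset of $\mathcal T\times(0,1)^n$ on which $\phi$ is $C^1$. We may assume that all its fibers over $\mathcal T$ are nonempty. Put $\mathcal G_t=\{\nabla_t\phi(t,y):(t,y)\in\mathcal O\}$.

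For a definable selection $y(t)$ with $(t,y(t))\in\mathcal O$, let $\psi(t)=(y(t),\phi(t,y(t)))$. Wherever $y$ is differentiable, the chain rule gives
$$|\nabla_t\phi(t,y(t))^\top\xi|\le2\|d\psi(t)\xi\|. \tag{7}$$

We claim that $\mathcal G_t$ is bounded outside a set of smaller dimension. Otherwise some coordinate $j$ of $\mathcal G_t$ is unbounded for all $t$ on a segment parallel to $e_j$. Choose $y(t,R)$ definably with $|\partial_{t_j}\phi|>R$. By (7), the variation of $\psi(\cdot,R)$ on the segment tends to infinity with $R$. But its coordinates are bounded, and their number of monotonicity intervals is bounded independently of $R$. This is a contradiction.

So assume that every $\mathcal G_t$ is bounded. Select $y_1(t),\dots,y_s(t)$ definably so that every element of $\mathcal G_t$ is a combination of the corresponding gradients with coefficients in $[-2,2]$. Such points exist by Cramer's rule: take a basis of $\operatorname{span}\mathcal G_t$ from $\mathcal G_t$ with at least half the supremal volume, and repeat points if necessary.

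The map $P(t)=(t,\psi_1(t),\dots,\psi_s(t))$ is bounded, and we may assume that it is $C^1$. By (7), $|\nabla_t\phi(t,y)^\top\xi|\le4s\|dP(t)\xi\|$ on $\mathcal O$. Integrate this first along generic segments, which leave $\mathcal O$ only finitely often, and then pass to limits. It follows that the Hausdorff distance between the sets at the ends of a $C^1$ curve in $\mathcal T$ is at most $4s$ times the length of its image under $P$.

Finally, parametrize $P(\mathcal T)$, and divide each parameter cube into subcubes of side proportional to $\delta$. ∎

Let $g$ be analytic. Choose a generic $\lambda$, so that $f=\lambda^\top g$ attains the rank $r_i$ for every $i$. If $m=1$, take $f=g$. The set $\mathcal R\subseteq(0,1)^n$ where $f$ attains all these ranks is open and dense.

Call a rectangle *flat* if, for all its prefixes $u,u'$ and suffixes $v,v'$,
$$\Delta g(u,u';v,v')=0,\qquad\nabla_uf(u,v)=\nabla_uf(u,v'),\qquad\nabla_vf(u,v)=\nabla_vf(u',v).$$
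The last two conditions say that the gradient of $\Delta f$ vanishes. Hence, when all four arguments are within $\delta$ of the sides of a flat rectangle,
$$\Delta g=O(\delta),\qquad\Delta f=O(\delta^2), \tag{8}$$
with constants independent of the rectangle.

**Lemma 4.4.** *For $x\in\mathcal R$ and $0\le i\le n$, there are compact flat rectangles $\mathcal A_i(x)\times\mathcal B_i(x)\subseteq\mathcal D$ containing $x$ such that*
$$\mathcal A_{i-1}(x)\times\{x_i\}\subseteq\mathcal A_i(x),\qquad\{x_i\}\times\mathcal B_i(x)\subseteq\mathcal B_{i-1}(x). \tag{9}$$
*The distinct rectangles at cut $i$ form a definable family with a parameter set of dimension at most $2r_i$.*

*Proof.* *Local rectangles.* Fix $i$, and let $H$ be the Hessian block of $f$. The closed $2$-form $d(\nabla_uf\cdot du)$ has constant rank near $x$. Its kernel $\ker H^\top\times\ker H$ is therefore integrable.

The two projections of the leaf through $x$ have constant rank. Locally, their images are connected analytic manifolds $\mathcal A_i^\circ$ and $\mathcal B_i^\circ$, each of codimension $r_i$. Comparing dimensions shows that the leaf is locally $\mathcal A_i^\circ\times\mathcal B_i^\circ$. The two gradient conditions hold on it by the description of the kernel.

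The matrix $H$ has maximal rank in the span of the $H_i^k$. By Flanders' lemma [16], this makes $(\ker H^\top,\ker H)$ a null pair for all the $H_i^k$. So $\Delta g=0$ on the leaf, and the leaf is flat. By the constant rank theorem, $\mathcal B_i^\circ$ is locally the level set
$$\{v:\nabla_uf(x_{\le i},v)=\nabla_uf(x)\}. \tag{10}$$

*Extension.* Let $\mathcal A_i(x)$ contain all $u\in[0,1]^i$ for which $\{x_{\le i},u\}\times\mathcal B_i^\circ$ is flat. By the identity theorem, this set is unchanged if $\mathcal B_i^\circ$ is replaced by a nonempty relatively open subset. It is thus definable in terms of $x$, using (10). Let $\mathcal B_i(x)$ contain all $v\in[0,1]^{n-i}$ for which $\mathcal A_i(x)\times\{x_{>i},v\}$ is flat.

These sets are closed. Their product is flat by transitivity of the defining equalities, and it contains the local leaf. By the identity theorem and transitivity, all points of the local leaf give the same rectangle. Each class of points with a common rectangle therefore has dimension at least $n-2r_i$. A definable set of class representatives has dimension at most $2r_i$.

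*Nesting.* Consider a set $\mathcal A\times\{x_i\}\times\mathcal B$ containing $x$. Its flatness at cuts $i-1$ and $i$ differs in one condition. At cut $i-1$, the derivative $\partial_if$ must be independent of the point in $\mathcal A$. At cut $i$, it must be independent of the point in $\mathcal B$.

Take $\mathcal A=\mathcal A_{i-1}(x)$ and a small piece $\mathcal B$ of $\mathcal B_i^\circ$ around $x_{>i}$. By (10), $\{x_i\}\times\mathcal B\subseteq\mathcal B_{i-1}^\circ$, so the set is flat at cut $i-1$. Also $\partial_if(x_{\le i},\cdot)$ is constant on $\mathcal B$. Thus $\partial_if$ is constant on the whole set, which is then flat at cut $i$. This gives the first inclusion in (9).

Now take $\mathcal B=\mathcal B_i(x)$. By the first inclusion, the set is flat at cut $i$. Also $\partial_if(\cdot,x_{\ge i})$ is constant on $\mathcal A$. So the set is flat at cut $i-1$, which gives the second inclusion. ∎

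**Theorem 4.1.** *Let $g:\mathcal D\to\mathbb R^m$ be smooth.*

*(i) Every DD that $\varepsilon$-represents $g$ has $|\mathtt U_i|=\Omega(\varepsilon^{-\nu_i})$ for all $i$.*

*(ii) If $g$ is quadratic, or if $m=1$ and $g$ is analytic, then some such DD has $|\mathtt U_i|=O(\varepsilon^{-\nu_i})$ for all $i$.*

*(iii) If $g$ is analytic, then some such DD has $|\mathtt U_i|=O(\varepsilon^{-2r_i})$ for all $i$.*

*Proof.* Part (i) follows from Lemmas 2.1 and 4.1.

For quadratic $g$, take a null pair $(X,Y)$ of total codimension $\nu_i$. Let $\Sigma+\Gamma$ be the identity on $X\oplus Y$ and $\tau^2$ times the identity on the orthogonal complement. Then $\operatorname{tr}(\Sigma S(\Gamma))=O(1)$, so (4) gives $N_i=O(\varepsilon^{-\nu_i})$. Apply Theorem 3.1 and rescale $\varepsilon$.

Now let $g$ be analytic. For each $i$, Lemmas 4.3 and 4.4 split $\mathcal R$ into $O(\delta^{-2r_i})$ parts, within which the rectangles are at Hausdorff distance at most $\delta$. These parts are the nodes of $\mathtt U_i$. One part suffices for $i=0$ and for $i=n$. For each node $\mathtt u$, fix the suffix $v_{\mathtt u}$ of one of its points.

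Take a finite subset of $\mathcal R$ that is $\varepsilon$-dense in $\mathcal D$. For each of its points $x$ and each $i\in[n]$, join the nodes $\mathtt u\in\mathtt U_{i-1}$ and $\mathtt u'\in\mathtt U_i$ that contain $x$. Give this arc the label $[x_i-\varepsilon,x_i+\varepsilon]\cap[0,1]$ and the value
$$g(x_{\le i},v_{\mathtt u'})-g(x_{<i},v_{\mathtt u}).$$
Add $g(v_{\mathtt r})$ to the values in the first layer. Every point of $\mathcal D$ is read.

Consider any path. Let its arcs come from the points $x^1,\dots,x^n$, let its nodes have the suffixes $v_0,\dots,v_n$, and put $z_i=x_i^i$. The points $x^{i-1}$ and $x^i$ share a node at cut $i-1$. Induction with (9) therefore gives
$$\operatorname{dist}\big(z_{<i},\mathcal A_{i-1}(x^i)\big)\le i\delta.$$
Both $v_{i-1}$ and $(z_i,v_i)$ lie within $\delta$ of $\mathcal B_{i-1}(x^i)$, the latter by (9). Telescoping $g(z_{\le i},v_i)$ shows that $g(z)$ minus the path value equals
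$$\sum_{i=1}^n\Delta g\big(z_{<i},x^i_{<i};(z_i,v_i),v_{i-1}\big).$$
By (8), this is $O(\delta)$, and it is $O(\delta^2)$ if $m=1$. Other points read by the path add an error $O(\varepsilon)$. Take $\delta=\varepsilon$ for (iii) and $\delta=\sqrt\varepsilon$ for $m=1$, and rescale $\varepsilon$. ∎

## 5 Underestimation

A single inequality needs only lower bounds on a scalar function $f$. We write $H_i$ for its Hessian blocks. The following lemma splits a function across one cut using $r$ real parameters, with an error that is quadratic in those parameters.

**Lemma 5.1.** *Let $F(u,v)$ be smooth, with mixed Hessian of constant rank $r$ near a point. Then there are smooth local functions $a(u,z)$, $b(z,v)$ and $\zeta(u,v)\in\mathbb R^r$ such that*
$$a(u,z)+b(z,v)\le F(u,v),$$
*with equality at $z=\zeta(u,v)$. Moreover, $\partial_u\zeta$ has rank $r$, and $\nabla_vF(u,v)=(\nabla_vb)(\zeta(u,v),v)$.*

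*Proof.* After linear changes of $u$ and of $v$, the mixed Hessian at the point is $\operatorname{diag}(I_r,0)$. Let $\theta=\nabla_uF\cdot du$. The form $d\theta$ has constant rank $2r$. At the point, the subspace $\{du_j+dv_j=0,\ j\in[r]\}$ is maximal isotropic for it. Darboux's theorem, followed by linear changes of coordinates, gives a submersion $\zeta$ whose fibers are isotropic and which has $d\zeta_j=du_j+dv_j$ at the point. In particular, $\partial_u\zeta$ and $\partial_v\zeta$ have rank $r$.

The form $\theta$ is closed on each fiber of $\zeta$. Choose a smooth $\alpha$ that is a primitive of $\theta$ on every fiber. It is constant when $u$ and $\zeta$ are fixed, so $\alpha=a(u,\zeta)$. Likewise $F-\alpha=b(\zeta,v)$. Each fiber projects submersively onto both factors. Hence $\nabla_ua=\nabla_uF$ and $\nabla_vb=\nabla_vF$ at $z=\zeta(u,v)$.

The function $G=F-a-b$ thus vanishes on the graph of $\zeta$, together with $\nabla_uG$ and $\nabla_vG$. Differentiating along the graph gives $\nabla_zG=0$ there too. So $G=(z-\zeta)^\top M(z-\zeta)$ for a smooth symmetric matrix $M$. Comparing the mixed derivatives in $u$ and $v$ at the point gives $2M=I_r$. Therefore $G\ge0$ nearby. ∎

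**Theorem 5.1.** *Let $f:\mathcal D\to\mathbb R$ be smooth.*

*(i) Every DD that $\varepsilon$-underestimates $f$ has $|\mathtt U_i|=\Omega(\varepsilon^{-r_i/2})$ for all $i$.*

*(ii) If every $H_i$ has constant rank on a neighborhood of $\mathcal D$, then some such DD has $|\mathtt U_i|=O(\varepsilon^{-r_i/2})$ for all $i$.*

*(iii) If $f$ is analytic, then $|\mathtt U_i|=O(\varepsilon^{-r_i})$ is attainable for all $i$. For every $\eta>0$, there is a quartic polynomial that needs width $\Omega(\varepsilon^{-(1-\eta)r})$, where $r=\max_ir_i>0$.*

*Proof.* (i) For a node $\mathtt u\in\mathtt U_i$, let $\mathcal C_{\mathtt u}$ contain the points $x$ read by a path through $\mathtt u$ of value at least $f(x)-\varepsilon$. These closed sets cover $\mathcal D$. Exchanging the suffixes of two such paths preserves the sum of their values. Hence
$$\Delta f(u,u';v,v')\le2\varepsilon\quad\text{for }(u,v),(u',v')\in\mathcal C_{\mathtt u}. \tag{11}$$
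Choose an interior point where $H_i$ has rank $r_i$. Let $V$ be spanned by the $r_i$ vectors $(a_j,b_j)$, where $a_j,b_j$ are the left and right singular vectors for the positive singular values. In a small box around this point, $\Delta f\ge c\|x-x'\|^2$ whenever $x-x'\in V$, with $c>0$. There, $\mathcal C_{\mathtt u}$ meets each translate of $V$ in a set of diameter $O(\sqrt\varepsilon)$. Its volume in the box is thus $O(\varepsilon^{r_i/2})$.

(ii) Work near a point of $\mathcal D$, starting with $f_0=f$ and an empty vector $z_0$. Suppose that $f_{i-1}(z_{i-1},x_{\ge i})$ has, for each $j\ge i$, a mixed Hessian of constant rank $r_j$ between $(z_{i-1},x_i,\dots,x_j)$ and $x_{>j}$. Lemma 5.1 gives
$$f_{i-1}(z_{i-1},x_{\ge i})\ge h_i(z_{i-1},x_i,z_i)+f_i(z_i,x_{>i}),\qquad z_i\in\mathbb R^{r_i},$$
with equality at $z_i=\zeta$.

For $j>i$ and fixed $x_{>j}$, the gradient $\nabla_{x_{>j}}f_{i-1}$ is the composition of $\nabla_{x_{>j}}f_i$ with the submersion
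$$(z_{i-1},x_i,\dots,x_j)\mapsto(\zeta,x_{i+1},\dots,x_j).$$
So $f_i$ inherits the rank hypothesis. Ending with $h_n=f_{n-1}$, we obtain $f(x)\ge\sum_ih_i(z_{i-1},x_i,z_i)$ locally, with equality at a smooth $z(x)$. The gap is smooth and nonnegative, hence $O(\|z-z(x)\|^2)$.

Use a $\sqrt\varepsilon$-grid in a small cube of $z_i$-space as layer $i$. Restrict $x$ to a box so small that $z(x)$ stays in these cubes, and split its sides into intervals of length at most $\varepsilon$. Join each pair of nodes in consecutive layers by one arc per interval, with the minimum of $h_i$ over that interval as its value. This DD underestimates $f$ on the box with error $O(\varepsilon)$. Cover $\mathcal D$ by finitely many such boxes, and identify the roots and the terminals.

(iii) For the upper bound, subtract $\varepsilon/2$ from the first-layer values of an $(\varepsilon/2)$-representation from Theorem 4.1(ii).

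For the example, let $q=2p+1$ and $N=\binom{2p+1}p$. Derksen and Makam [13, Section 4] give $N\times N$ matrices $M_1,\dots,M_q$ of noncommutative rank $N$ whose linear combinations have rank at most $\binom{2p}p$. On a box centered at the origin, with variables in the order $s,u,v,t$, put
$$\phi_k=s_k+u^\top M_kv-t_k\quad(k\in[q]),\qquad f=-\|\phi\|^2.$$
Since $\nabla^2f=-2\sum_k(\nabla\phi_k\nabla\phi_k^\top+\phi_k\nabla^2\phi_k)$, we have $r\le q+\binom{2p}p$.

Consider the middle cut and the zeros of $\phi$ in $\mathcal C_{\mathtt u}$. By (11) and $f\le0$, we have $\|\phi\|^2\le2\varepsilon$ on the rectangle spanned by their prefixes and suffixes. The origin is a regular zero of $\phi$ with tangential rank $N$. By Lemma 4.2, the middle layer has $\Omega(\varepsilon^{-(q+N)/2})$ nodes. Finally, $(q+N)/(q+\binom{2p}p)\to2$ as $p\to\infty$. ∎

For a single quadratic, the comparison with one-sided DDs also holds at every accuracy.

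**Corollary 5.1.** *Let $f$ be quadratic and $\varepsilon>0$. If some DD that $\varepsilon$-underestimates $f$ has $W$ nodes in layer $i$, then the output of Algorithm 1 has at most $W^2$ nodes in that layer.*

*Proof.* Write the positive singular values of $H_i$ as $\tau\kappa_j$. By (11), on each translate of $V$, the $j$th orthonormal coordinate of $\mathcal C_{\mathtt u}$ varies by at most $2\sqrt{\varepsilon/(\tau\kappa_j)}$. The measure $\gamma$ of Proposition 3.1 has $\sigma^2=2\varepsilon/\tau$, so $\gamma(\mathcal C_{\mathtt u})\le\prod_j\min\{1,(\pi\kappa_j)^{-1/2}\}$. Thus $4W^2\ge\prod_j\max\{1,\pi\kappa_j\}$.

The iteration (3) is diagonal in the singular bases. Each $\kappa_j$ contributes two equal eigenvalues $\mu$ with $1/\mu=1+\kappa_j^2\mu\le1+\kappa_j$, and the other eigenvalues are $1$. Hence $N_i\le\prod_j\max\{1,(1+\kappa_j)/\mathrm e\}$. A factor that exceeds $1$ is at most $\pi\kappa_j/4$. Therefore $\omega_i\le N_i\le W^2$. ∎

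## 6 Outer Approximation

### 6.1 Convex Hulls

The cutting planes of [10, 11] depend only on the convex hull of a DD. For the following systems, this weaker requirement halves the exponent.

**Theorem 6.1.** *Let $g$ be quadratic with rational coefficients and $g_m(x)=\|x\|^2$. Every DD that $\varepsilon$-convexifies $g$ has $|\mathtt U_i|=\Omega(\varepsilon^{-\nu_i/2})$. Some such DD has $|\mathtt U_i|=O(\varepsilon^{-\nu_i/2})$ for all $i$.*

*Proof.* *Lower bound.* Let $q(x,y)=y_m-\|x\|^2$. A point of $\mathcal K$ is the mean of $(\tilde x,g(\tilde x))$ for a random $\tilde x$ of total variance $q$. So $q\ge0$ and $\|y-g(x)\|\le Cq$ on $\mathcal K$. Consequently, on $\operatorname{Sol}(\mathtt D)$,
$$q\ge-C\varepsilon,\qquad\|y-g(x)\|\le C(|q|+\varepsilon).$$
For $x^\circ\in\mathcal D$, the function $q+\|x-x^\circ\|^2$ is affine and vanishes at $(x^\circ,g(x^\circ))$. It is therefore nonpositive somewhere on $\operatorname{Sol}(\mathtt D)$. Such a point has $q\le0$ and $\|x-x^\circ\|=O(\sqrt\varepsilon)$.

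Fix a node, and consider the points with $q\le0$ obtained from paths through it. Exchanging the suffixes of two of them preserves the sum of their $q$-values. Both new points thus have $|q|\le C\varepsilon$. As in Lemma 2.1, $\Delta g=O(\varepsilon)$ on the rectangle spanned by these points. After enlargement by $O(\sqrt\varepsilon)$, the rectangles cover $\mathcal D$ and satisfy $\Delta g=O(\sqrt\varepsilon)$. Apply Lemma 4.1.

*Upper bound.* The right side of (1) is attained at rational matrices. So each cut has a rational null pair $(X_i',Y_i')$ of the maximum total dimension $n-\nu_i$. Starting from $(X_n,Y_n)=(\mathbb R^n,0)$, define
$$(X_i,Y_i)=(X_i'\cap X_{i+1},\ Y_i'+Y_{i+1}).$$
This pair is null at cut $i$, and $(X_i'+X_{i+1},Y_i'\cap Y_{i+1})$ is null at cut $i+1$. The two new pairs have the same combined dimension as the two old ones. By downward induction, every $(X_i,Y_i)$ has maximum total dimension, and these pairs are nested.

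Modify Algorithm 1 as follows. Use the point labels $0,1/K,\dots,1$. Replace the two roundings by the orthogonal projections along $X_i$ and $Y_{i-1}$. Let the states be the projections of grid prefixes and grid suffixes. A rational projection maps the integer lattice onto a lattice, so layer $i$ has $O(K^{\nu_i})$ nodes. All terms in (6) vanish, since $\xi_j\in X_j\subseteq X_l$ and $\eta_l\in Y_l$. The DD therefore encodes exactly the graph of $g$ over the grid.

Round any $x\in\mathcal D$ randomly to adjacent grid values, preserving its mean. This changes the mean of each $g_k$ by at most $C/K^2$. Replace each last-layer arc by $2^m$ copies with values shifted by $\{\pm C/K^2\}^m$, and take $K$ proportional to $\varepsilon^{-1/2}$. ∎

### 6.2 Relaxations of Feasible Regions

A DD without arc values is an *$\varepsilon$-relaxation* of a constraint system if it reads every feasible point of $\mathcal D$ and reads only points whose violation has norm at most $\varepsilon$.

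**Proposition 6.1.** *(i) Each construction in Theorem 4.1 yields $\varepsilon$-relaxations of $g=b$ and of $g\le b$. Each construction in Theorem 5.1 yields one of $g\le b$ for $m=1$. The layer sizes are multiplied by $O(\varepsilon^{-m})$.*

*(ii) Let $g$ be smooth, and let $g=b$ have a solution $x^\circ$ that is regular at cut $i$ with tangential rank $\bar\nu$. Every $\varepsilon$-relaxation of $g=b$ has $|\mathtt U_i|=\Omega(\varepsilon^{-m-\bar\nu})$. If $m=1$, every $\varepsilon$-relaxation of $g\le b$ has $|\mathtt U_i|=\Omega(\varepsilon^{-1-\bar\nu/2})$.*

*Proof.* (i) The arc values in these constructions are bounded independently of $\varepsilon$. Round them to $\varepsilon\mathbb Z^m$ and store the partial sum in the node. Keep a last-layer arc if the total satisfies the constraint within a suitable multiple of $\varepsilon$. Then rescale $\varepsilon$.

(ii) For equations, apply Lemma 4.2 to the rectangles of the nodes.

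For the inequality, let $x$ and $x+d$ be points of the hypersurface $g=b$ read through the same node. Exchanging suffixes gives two points with $g\le b+\varepsilon$. Together with Taylor's formula, this gives
$$-\Delta g\le2\varepsilon,\qquad|\nabla_ug(x)^\top d_{\le i}|\le\varepsilon+C\|d\|^2. \tag{12}$$
Choose a $\bar\nu$-dimensional subspace $V\subseteq\ker J_u\times\ker J_v$ on which $-\xi^\top H_i(x^\circ)\eta$ is positive definite. Choose a tangent vector $w$ at $x^\circ$ with $J_uw_{\le i}\ne0$. Near $x^\circ$, write the hypersurface as a graph over its tangent space, and slice it over the translates of $V\oplus\mathbb Rw$.

Within one slice, the second bound in (12) gives $\operatorname{dist}(d,V)\le C\varepsilon+c\|d\|$, where $c$ can be made arbitrarily small by shrinking the neighborhood. The first bound then gives $\|d\|=O(\sqrt\varepsilon)$. The second bound now confines the points to a transverse slab of thickness $O(\varepsilon)$. So each node accounts for measure $O(\varepsilon^{1+\bar\nu/2})$ in each slice, and the claim follows by integration. ∎

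The two parts match whenever $\bar\nu=\nu_i$ and Theorem 4.1(ii) or 5.1(ii) applies. For example, $\bar\nu=\nu_i$ for quadratic systems in which each constraint has its own linear variable on each side of the cut.

### 6.3 Top-Down Compilation

Call a relaxation *forward* if each prefix with a feasible completion reaches some node from which *all* its feasible completions can be read. Algorithms 2 and 3 of [10] produce forward relaxations when each pair of endpoint arcs is read as an interval. Indeed, a choice of sub-domains for the prefix determines one node, and the validity proof in [10] continues from that node for any feasible completion. This holds for all partitions, bounding rules and merging policies.

**Theorem 6.2.** *Let $n\ge4$, $\sigma(x)=\sum_jx_j$, and $f(x)=\sum_{j=1}^nx_j\sigma(x)^j$. Put $x^\circ=(2/n,\dots,2/n)$. Under every variable ordering, the constraint $f(x)\le f(x^\circ)$ has an $\varepsilon$-relaxation of width $O(\varepsilon^{-3})$, while every forward $\varepsilon$-relaxation has width $\Omega(\varepsilon^{-(n-3)})$.*

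*Proof.* We have $\partial_a\partial_cf=a\sigma^{a-1}+c\sigma^{c-1}+h(x)$, where $h$ does not depend on $a$ or $c$. So the Hessian has rank at most $2$. Theorem 4.1(ii) and Proposition 6.1(i) give the upper bound.

Let $x_a,x_c$ be the last two variables, and consider cut $n-2$. The Jacobian determinant of $(\sigma,f)$ in these variables is $\sigma^c-\sigma^a$, which is nonzero at $x^\circ$. By the implicit function theorem, there is an interval $\mathcal J$ around $2$ with the following property. For every prefix $u$ near that of $x^\circ$ and every $t\in\mathcal J$, some completion has $\sigma=t$ and $f=f(x^\circ)$.

Suppose that two such prefixes $u,u'$ have the same coordinate sum and the same node in the forward property. The completions just found for $u$ are then also read after $u'$, and conversely. Hence $|\sum_j(u_j'-u_j)t^j|\le\varepsilon$ on $\mathcal J$, where $j$ runs over the indices in the prefix. Distinct monomials are linearly independent on $\mathcal J$, so $\|u-u'\|=O(\varepsilon)$. The prefixes with a fixed sum form a set of dimension $n-3$, which gives the lower bound. ∎

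## 7 Conclusion

For quadratic systems on a continuous box, one explicit DD is no wider in any layer than all DDs of a given accuracy, at a loss of $O(n^5)$ in that accuracy. The asymptotic exponent is the noncommutative rank of the Hessian blocks. The same rank is exact for single analytic functions and within a factor of two for analytic systems. Reaching these widths can require states that predict later variables, which top-down merging cannot provide.

Several questions remain. The necessary loss in Theorem 3.1 lies between order $n$ and order $n^5$. We have not determined the exact exponent for non-quadratic systems, for several simultaneous inequalities, or for one inequality without constant rank. Algorithm 1 accepts integer variables through point labels, but our lower bounds use continuous domains. The choice of a variable ordering and the practical performance of the construction are also left open.
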